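\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf Order-Optimal Long-Run Energy for Distributed Prescribed Performance Control of First-Order Agents with Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

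\begin{document}
\maketitle

\begin{abstract}
This paper studies the long-run control energy needed to keep all relative positions in a network of scalar first-order stochastic agents inside prescribed funnels with probability one. The graph is any connected undirected graph, and the funnel widths are asymptotically proportional. For independent additive noise of intensity $\sigma$, we show that the least total power is of order $\sigma^4\sum_i r_i^{-2}$, where $r_i$ is the narrowest funnel at agent $i$. The main result is that a memoryless edge-wise law, tuned once from the graph, comes within an absolute constant factor of the best centralized controller. The factor does not depend on the size, degrees, or connectivity of the network. When the funnels shrink to zero, the law gives almost sure consensus, and the result extends to unknown bounded drifts and a common state-dependent intensity, with a factor that depends only on the ratio of the intensity bounds. We also show that tuning cannot be dropped. A single monotone coupling function, used on all edges of all graphs, can achieve a factor $O(\alpha(n))$ for $n$ agents, with $\alpha$ nondecreasing, if and only if $\sum_n 1/(n\alpha(n))<\infty$. Two worked examples illustrate the results.
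\end{abstract}

\section{Introduction}
Consensus protocols let a large group of agents coordinate through local measurements \cite{olfati}. In many applications the disagreement between neighbours must also respect a given bound at all times. Prescribed performance control (PPC) \cite{bech} and funnel control \cite{ilch} enforce such bounds through gains that diverge at the boundary of a funnel. For deterministic networks this approach is well developed \cite{macel}. In particular, edge-wise funnel coupling works on every connected undirected graph without knowledge of the topology \cite{lee}.

Much less is known for agents driven by Brownian noise. Fully distributed protocols for mean-square and almost sure consensus are available \cite{hou}, but they impose no hard bounds. Jagtap and Dimarogonas \cite{jagtap} introduced the stochastic consensus problem with prescribed performance. They considered tree graphs, constraints in the sense of moments, and a common noise that cancels at consensus, and they left cycles and heterogeneous agents for future work. If the noise does not cancel, no bounded input can enforce a funnel. A sufficiently singular barrier still can, by a standard non-explosion argument \cite{khas,lepingle}. The question is then how much effort this takes, and how much of it is due to the controller being distributed.

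The centralized problem is classical. The least power that confines a Brownian motion to a domain is given by the principal Dirichlet eigenvalue, and the optimal feedback by the logarithmic gradient of the eigenfunction; see \cite{holland} and the recent treatment in \cite{wang}. In general this feedback depends on the state of the whole network. Comparisons between local and centralized feedback have mainly concerned linear systems with quadratic criteria. There, local feedback has topology-dependent limitations \cite{bamieh}, while near-optimality has been proved under growth conditions on the graph and with a sufficiently large communication radius \cite{shin,zhou}. These results do not cover hard constraints. Note also that a network with $n$ agents may have of order $n^2$ constraints, and the usual barriers spend energy on each of them.

This paper shows that, under independent additive noise of equal intensity, a memoryless law using only the relative positions of neighbours is optimal in long-run total energy up to an absolute constant, on every connected graph (Theorems \ref{thm:low} and \ref{thm:main}). For funnels that shrink to zero, we also allow heterogeneous drifts and a state-dependent intensity, and the constant then depends on the ratio of the intensity bounds. The law is tuned from the graph. For laws that use one monotone coupling function on all graphs, we determine exactly which growth rates of the energy are achievable (Theorem \ref{thm:univ}). Their loss is necessarily more than logarithmic in $n$, and can be made only slightly more. This last upper bound holds for arbitrarily correlated bounded noise. We are not aware of earlier graph-uniform comparisons between distributed and centralized energy under almost sure constraints.

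Section II describes the model and states the problem. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

\section{Preliminaries and Problem Statement}
\subsection{Notations}
All processes live on a filtered probability space satisfying the usual conditions, and $\EE$ denotes expectation. We write $\|\cdot\|$ for the Euclidean norm, $[a;b]$ for an interval of integers, and $\nabla$, $\nabla^2$, $\Delta$ for the gradient, Hessian, and Laplacian. Symmetric matrices are ordered in the semidefinite sense. The orthogonal projection onto $X=\{y\in\R^n\mid\sum_iy_i=0\}$ is denoted by $\Pi$. A function $F$ on $X$ is identified with $F\circ\Pi$, which has the same gradient and Laplacian.

\subsection{Graph Theory}
Let $\G=(\V,\E)$ be a connected undirected simple graph with $\V=[1;n]$, $n\geq2$, and arbitrarily oriented edges $e_1,\ldots,e_m$. Its incidence matrix is $D\in\R^{n\times m}$, and $\I_i$ is the set of indices of the edges at vertex $i$. For $x\in\R^n$ we write $\ol x=D^Tx$, so that $\ol x_k=x_i-x_j$ for $e_k=(i,j)$.

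\subsection{System Description}
The agents obey
\begin{align}\label{sys}
\diff x_i=(f_i(t,x)+u_i)\diff t+G_i(t,x)\diff W_t,\quad i\in\V,
\end{align}
where $x_i\in\R$, $u_i\in\R$ is the total input, $W$ is a standard vector Brownian motion, and $G_i$ is the $i$th row of a matrix $G$. The maps $f$ and $G$ are continuous and locally Lipschitz in $x$, locally uniformly in $t$. We assume that $f$ is bounded and that $\|G_i\|\leq\sigma$ for a known $\sigma>0$. Our control laws use no other information on $f$ or $G$. The model of \cite{jagtap} with bounded $g$ is the case of scalar $W$, $f=0$, and $G_i=g(x_i)$.

We recall two known results. The first combines Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ethier} with the ergodic theorem for nondegenerate diffusions \cite[Ch.~4]{khas}.

\begin{lemma}\label{lem:erg}
Let $O\subset X$ be bounded, open, and convex, let $H\in C^2(O)$ be nonnegative, and let $\gamma>0$. Suppose that the diffusion with generator
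$\mathcal A_\gamma=\frac\gamma2\Delta-\frac12\nabla H^T\nabla$
almost surely never leaves $O$, from any starting point. Then $\nu_\gamma\propto\e^{-H/\gamma}\diff y$ is the only probability measure $\nu$ on $O$ with $\int\mathcal A_\gamma\varphi\diff\nu=0$ for all $\varphi\in C_c^\infty(O)$. From any starting point, the law of the diffusion converges weakly to $\nu_\gamma$.
\end{lemma}

\begin{lemma}[Pr\'ekopa; Brascamp and Lieb, see \cite{bl}]\label{lem:bl}
(i) Marginals of a log-concave function are log-concave.
(ii) If a probability density is the product of $\e^{-y^TAy/2}$, $A>0$, and a log-concave function, then its covariance is at most $A^{-1}$.
(iii) The positive principal Dirichlet eigenfunction of a bounded open convex set is log-concave.
\end{lemma}

\subsection{Prescribed Performance}
Given positive performance functions $\rho_k$, we require
\begin{align}\label{funnel}
|\ol x_k(t)|<\rho_k(t)\quad\text{for all }t\geq0,\ k\in[1;m].
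\end{align}
The initial state is deterministic and satisfies these bounds. Put $\rho=\rho_1$. We say that the funnels \emph{close} if $\rho(t)\to0$. The following assumption is in force throughout.

\begin{assumption}\label{as1}
Each $\rho_k$ is $C^1$ and nonincreasing, with $\rho_k\dot\rho_k\to0$ and $\rho_k/\rho\to w_k\in(0,\infty)$ as $t\to\infty$. If the funnels do not close, then $f=0$.
\end{assumption}

The conditions on $\rho_k$ hold for the functions $(\rho_{k0}-\rho_{k\infty})\e^{-\epsilon_kt}+\rho_{k\infty}$, $\rho_{k\infty}>0$, of \cite{jagtap}. They also hold for constant funnels and for $\rho_{k0}\e^{-\epsilon t}$. The next assumption is used only where stated.

\begin{assumption}[Independent noise]\label{as2}
We have $G=\mathrm{diag}\{g(x_1),\ldots,g(x_n)\}$, where $g$ is Lipschitz and $0<\ul\sigma\leq g\leq\sigma$. If the funnels do not close, then $g$ is constant.
\end{assumption}

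\begin{definition}
A progressively measurable input with locally integrable paths is \emph{admissible} if \eqref{sys} has a global solution that satisfies \eqref{funnel} almost surely. A feedback law is admissible if this holds for every initial state inside the funnels.
\end{definition}

An admissible input may use the model and the entire history of all agents. If the funnels close, it achieves almost sure consensus, that is, $\ol x(t)\to0$ almost surely.

\subsection{Problem Statement}
Let $r_i(t)=\min_{k\in\I_i}\rho_k(t)$, and define the normalized energy
\begin{align}\label{index}
J_T=\frac{\EE\int_0^T\|u(t)\|^2\diff t}{\int_0^TP(t)\diff t},\qquad P(t)=\sum_{i\in\V}\frac{\sigma^4}{r_i(t)^2}.
\end{align}
We write $\ol J$ and $\ul J$ for the upper and lower limits of $J_T$ as $T\to\infty$.

\begin{problem}\label{prob}
Determine, up to factors independent of the graph and the funnels, the least energy of (a) arbitrary admissible inputs, (b) admissible laws in which each agent uses only the current relative positions of its neighbours, and (c) admissible edge-wise laws with one monotone coupling function for all graphs.
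\end{problem}

\section{Consensus Control with Performance and Energy Guarantees}
We first rescale space and time by
\begin{align*}
y=\Pi x/\rho,\qquad \tau=\int_0^t\sigma^2\rho(t')^{-2}\diff t'.
\end{align*}
Since $\rho$ is positive and nonincreasing, $\tau$ ranges over $[0,\infty)$. For a standard Brownian motion $\tilde W$, we obtain
\begin{align}\label{scaled}
\diff y=(v+\zeta)\diff\tau+\Pi\Gamma\diff\tilde W_\tau,
\end{align}
where $v=\rho\Pi u/\sigma^2$, $\zeta=(\rho\Pi f-\rho\dot\rho y)/\sigma^2$, and $\Gamma=G/\sigma$. While \eqref{funnel} holds, connectivity gives $\|y\|\leq R$ for a constant $R$. By Assumption \ref{as1}, $\zeta$ is then bounded and tends to zero uniformly. Set
\begin{align*}
\w=\sum_{i\in\V}\max_{k\in\I_i}w_k^{-2},\qquad
\av{Y}=\limsup_{T\to\infty}\frac1T\EE\int_0^TY\diff\tau.
\end{align*}
The quantities in \eqref{index} transform according to
\begin{align}\label{convert}
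\|\Pi u\|^2\diff t=\sigma^2\|v\|^2\diff\tau,\quad P\diff t=\sigma^2(\w+o(1))\diff\tau.
\end{align}

\subsection{A Lower Bound for All Controllers}
The first theorem follows the eigenvalue approach of \cite{holland}.

\begin{theorem}\label{thm:low}
Consider \eqref{sys} under Assumption \ref{as1}, with $GG^T\geq\ul\sigma^2I_n$ for some $\ul\sigma>0$. Then every admissible input satisfies
$\ul J\geq\frac{\pi^2}{4}(\ul\sigma/\sigma)^4$.
\end{theorem}

\begin{proof}
Fix $c>1$. Let $\lambda$ and $\psi>0$ be the principal Dirichlet eigenvalue and eigenfunction of $-\Delta$ on
$O_c=\{y\in X\mid|\ol y_k|<cw_k\ \forall k\}$.
When the $i$th coordinate is moved at unit speed and the result is projected onto $X$, each $\ol y_k$, $k\in\I_i$, changes at unit speed. The one-dimensional Poincar\'e inequality along these lines gives
\begin{align*}
\int(\partial_i\varphi)^2\geq\frac{\pi^2}{4c^2}\max_{k\in\I_i}w_k^{-2}\int\varphi^2,\quad\varphi\in C_c^\infty(O_c).
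\end{align*}
Summing over $i$ yields $\lambda\geq\pi^2\w/(4c^2)$.

The function $F=-\ln\psi$ is convex by Lemma \ref{lem:bl}(iii), and $\Delta F=\lambda+\|\nabla F\|^2$. After a deterministic time, $y$ stays in a fixed compact subset of $O_c$, on which $F$ and its derivatives are bounded. Put $\gamma_0=\ul\sigma^2/\sigma^2$. Since $\Gamma\Gamma^T\geq\gamma_0I_n$, the It\^o drift of $F(y)$ is at least
\begin{align*}
(v+\zeta)^T\nabla F+\frac{\gamma_0}2(\lambda+\|\nabla F\|^2)
\geq\frac{\gamma_0\lambda}2-\frac{\|v\|^2}{2\gamma_0}-o(1).
\end{align*}
Integrating and using the boundedness of $F$ gives $\liminf_T\frac1T\EE\int_0^T\|v\|^2\diff\tau\geq\gamma_0^2\lambda$. Now use \eqref{convert} and let $c\downarrow1$.
\end{proof}

\subsection{Edge-wise Control Laws}
A \emph{potential} is an even convex $C^2$ function $V$ on $(-1,1)$ with $V(0)=0$. It is a \emph{barrier} if $V\to\infty$ and $V''/(V')^2\to0$ as $|s|\to1$. We consider the distributed laws
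\begin{align}\label{law}
u_i=-\frac{\sigma^2}2\sum_{k\in\I_i}\frac{D_{ik}}{\tilde\rho_k(t)}V_k'(s_k),\qquad s_k=\frac{\ol x_k}{\tilde\rho_k(t)}.
\end{align}
Here the $V_k$ are potentials. The design funnels $\tilde\rho_k\leq\rho_k$ are positive $C^1$ functions with $\tilde\rho_k(0)=\rho_k(0)$, $\tilde\rho_k\dot{\tilde\rho}_k\to0$, and $\beta_k:=\tilde\rho_k/\rho\to\tilde w_k>0$. Define
\begin{align*}
H(\tau,y)=\sum_kV_k(\ol y_k/\beta_k),\qquad S=\sum_ks_kV_k'(s_k).
\end{align*}
Then $\sum_iu_i=0$, $v=-\frac12\nabla H$, and $S=y^T\nabla H$. For an admissible law, \eqref{convert} gives
\begin{align}\label{JH}
\ol J=\av{\|\nabla H\|^2}/(4\w).
\end{align}

\begin{lemma}\label{lem:safe}
If all $V_k$ are barriers, then \eqref{law} is admissible and
\begin{align}\label{energy}
\av{\|\nabla H\|^2}\leq\av{\Tr(\Gamma^T\nabla^2H\,\Gamma)}<\infty.
\end{align}
\end{lemma}

\begin{proof}
The constants in this proof may depend on all the data. By convexity, $0\leq H\leq S\leq R\|\nabla H\|$. For every $\varepsilon>0$, the function $V_k''(s)-\varepsilon(sV_k'(s))^2$ is bounded above. Since $\Delta H=2\sum_kV_k''(s_k)/\beta_k^2$, for every $\varepsilon>0$ there is therefore a constant $C_\varepsilon$ with
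\begin{align}\label{ui}
\Delta H\leq\varepsilon\|\nabla H\|^2+C_\varepsilon.
\end{align}
The rows of $\Gamma$ have norm at most one, so
\begin{align}\label{xi}
\Xi:=\Tr(\Gamma^T\nabla^2H\,\Gamma)\leq4\sum_k\frac{V_k''(s_k)}{\beta_k^2}=2\Delta H.
\end{align}
Moreover,
$\frac{\mathrm d}{\mathrm d\tau}\ln\beta_k=\frac{\rho^2}{\sigma^2}(\dot{\tilde\rho}_k/\tilde\rho_k-\dot\rho/\rho)\to0$,
which gives $|\partial_\tau H|\leq o(1)S$. Hence the It\^o drift of $H$ satisfies
\begin{align}\label{LH}
\mathcal LH\leq-\tfrac12\|\nabla H\|^2+\tfrac12\Xi+o(1)\|\nabla H\|,
\end{align}
where the $o(1)$ term is deterministic and bounded. By \eqref{ui} and \eqref{xi}, $\mathcal LH\leq-\frac14\|\nabla H\|^2+C$.

The closed loop has locally Lipschitz coefficients, and the average of the $x_i$ has bounded coefficients. So the solution exists until $H$ diverges. Let $\tau_N$ be the first time at which $H\geq N$. Then
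\begin{align*}
\EE H|_{T\wedge\tau_N}+\frac14\EE\int_0^{T\wedge\tau_N}\|\nabla H\|^2\diff\tau\leq H|_0+CT.
\end{align*}
Thus $\mathbb P[\tau_N\leq T]\to0$ as $N\to\infty$, which proves admissibility. We also get $\av{\|\nabla H\|^2}<\infty$, and hence $\av{\Xi}<\infty$. Repeating the stopping argument with \eqref{LH} gives \eqref{energy}.
\end{proof}

The next lemma reduces the energy to a static quantity. Let
\begin{align*}
O=\{y\in X\mid|\ol y_k|<\tilde w_k\ \forall k\},\quad H_\infty=\sum_kV_k(\ol y_k/\tilde w_k),
\end{align*}
and let $\nu_\gamma\propto\e^{-H_\infty/\gamma}\diff y$ be the Gibbs probability measure on $O$.

\begin{lemma}\label{lem:avg}
If all $V_k$ are barriers and Assumption \ref{as2} holds, then
\begin{align*}
\ol J\leq\frac1{4\w}\sup_{0<\gamma\leq1}\int\Delta H_\infty\diff\nu_\gamma.
\end{align*}
\end{lemma}

\begin{proof}
Here $\Gamma\Gamma^T\leq I_n$, so by \eqref{JH} and \eqref{energy} it suffices to bound $\av{\Delta H}$. Let $x_{\rm av}=\frac1n\sum_ix_i$ and $\gamma_\tau=g(x_{\rm av})^2/\sigma^2$. We claim that $\Gamma\Gamma^T-\gamma_\tau I_n\to0$ uniformly, and that for every $L>0$,
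\begin{align}\label{slow}
\sup_{0\leq l\leq L}\EE|\gamma_{\tau+l}-\gamma_\tau|\to0\quad\text{as }\tau\to\infty.
\end{align}
Both statements are trivial if $g$ is constant. Otherwise the funnels close, and the first follows from $|x_i-x_{\rm av}|\leq R\rho$. For the second, $x_{\rm av}$ has bounded drift and diffusion in the original time, in which $[\tau,\tau+L]$ lasts at most $L\rho^2/\sigma^2\to0$.

Let $\mu_T$ be the law of $(\gamma_\tau,y(\tau))$ averaged over $\tau\in[0,T]$. These laws have a common compact support. Choose times $T\to\infty$ along which the upper limit $\av{\Delta H}$ is attained and $\mu_T$ converges weakly to some $\mu$. Since $\av{H}<\infty$, the average probability of $\max_k|s_k|>\theta$ tends to zero as $\theta\uparrow1$, uniformly for large $T$. Hence $y\in O$ holds $\mu$-almost surely.

Fix $\varphi\in C_c^\infty(O)$ and a Lipschitz function $\chi$ on $[0,1]$. The It\^o drift of $\varphi(y)$ is $\mathcal A_{\gamma_\tau}\varphi+o(1)$ uniformly, where $\mathcal A_\gamma$ is formed with $H_\infty$. Multiply It\^o's formula on $[jL,(j+1)L]$ by $\chi(\gamma_{jL})$, take expectations, and average over $j$. By \eqref{slow},
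\begin{align*}
\Big|\int\chi(\gamma)\mathcal A_\gamma\varphi(y)\diff\mu\Big|\leq\frac2L\sup|\chi|\sup|\varphi|.
\end{align*}
As $L$ is arbitrary, the integral vanishes. Using a countable dense family of test functions, we see that for almost every $\gamma$ the conditional law of $y$ annihilates all $\mathcal A_\gamma\varphi$. The diffusion generated by $\mathcal A_\gamma$ stays in $O$, by Lemma \ref{lem:safe} for constant funnels. Lemma \ref{lem:erg} therefore identifies the conditional law as $\nu_\gamma$.

Finally, \eqref{ui} gives
$\Delta H\leq\min\{\Delta H,C_\varepsilon\}+\varepsilon\|\nabla H\|^2$.
The first term is bounded and converges locally uniformly on $O$ as $\tau\to\infty$. Hence
$\av{\Delta H}\leq\int\Delta H_\infty\diff\mu+\varepsilon\av{\|\nabla H\|^2}$.
Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{An Order-Optimal Distributed Law}
The difficulty is that $\Delta H_\infty$ has one term per edge, whereas $\w$ has one term per agent. We use a barrier with a dead zone,
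\begin{align}\label{B}
B(s)=\frac{p^3}{1-p},\qquad p=\max\{2|s|-1,0\},
\end{align}
and arrange that few edges leave the dead zone. For this, each agent is tied to a nearby agent of at least the same degree, and linear springs keep these groups together. The design has three steps.

\emph{Step 1 (width classes).} For each integer $a$, let $\E_a=\{k\mid2^a\leq w_k<2^{a+1}\}$. Let $\G_a$ be the graph formed by these edges and their endpoints, and let $n_a$ be its number of vertices. The next two steps are carried out in each nonempty $\G_a$, with degrees $d_i$ and distances taken in $\G_a$.

\emph{Step 2 (heads and tethers).} Visit the vertices in order of nonincreasing degree. If no previously chosen head is within distance two of $i$, make $i$ a \emph{head} and put $h(i)=i$. Otherwise let $h(i)$ be such a head, and fix a path of length at most two from $i$ to $h(i)$. The edges of these paths are called \emph{tethers}, and there are at most $2n_a$ of them. Distinct heads have disjoint neighbourhoods. Together with the order of the visits, this gives
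\begin{align}\label{heads}
\sum_{c\text{ head}}d_c\leq n_a,\qquad d_{h(i)}\geq d_i.
\end{align}

\emph{Step 3 (springs).} For $k\in\E_a$ with $e_k=(i,j)$, put $\delta_k=\min\{d_i,d_j\}$. Consider the walk from $h(i)$ to $h(j)$ that consists of the two fixed paths and $e_k$. It has at most five steps, and we give it the weight $1/\delta_k$. The \emph{load} $\ell_k>0$ of an edge is the total weight of the walks through it, counted with multiplicity. Since $1/\delta_k\leq1/d_i+1/d_j$,
\begin{align}\label{load}
\sum_{k\in\E_a}\ell_k\leq5\sum_{k\in\E_a}\frac1{\delta_k}\leq5n_a.
\end{align}

For $k\in\E_a$, put $\tilde w_k=2^a/10$ if $e_k$ is a tether, and $\tilde w_k=2^a$ otherwise. With $\theta_k=\tilde w_k/w_k\leq1$ and $\kappa_k=320\cdot4^{-a}\ell_k$, choose
\begin{subequations}\label{design}
\begin{align}
\tilde\rho_k(t)&=\big(\theta_k+(1-\theta_k)\e^{-t}\big)\rho_k(t),\\
V_k(s)&=\tfrac12\kappa_k\tilde w_k^2s^2+B(s).
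\end{align}
\end{subequations}
The following theorem is the main result. With Theorem \ref{thm:low}, it solves parts (a) and (b) of Problem \ref{prob} for independent noise.

\begin{theorem}\label{thm:main}
Consider \eqref{sys} on any connected graph under Assumptions \ref{as1} and \ref{as2}. The distributed law \eqref{law}, \eqref{design} is admissible and satisfies
\begin{align*}
\ol J\leq44800.
\end{align*}
Consequently, for every admissible input $u^*$, centralized or not,
\begin{align*}
\limsup_{T\to\infty}\frac{\EE\int_0^T\|u\|^2\diff t}{\EE\int_0^T\|u^*\|^2\diff t}\leq2\cdot10^4\Big(\frac{\sigma}{\ul\sigma}\Big)^4.
\end{align*}
If the funnels close, the law achieves almost sure consensus.
\end{theorem}

\begin{proof}
The function $B$ is even, convex, and $C^2$. As $s\uparrow1$, we have $B'\sim2(1-p)^{-2}$ and $B''\sim8(1-p)^{-3}$. So each $V_k$ is a barrier, and admissibility follows from Lemma \ref{lem:safe}.

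We now estimate the integral in Lemma \ref{lem:avg}. Fix $\gamma\in(0,1]$. In the rest of the proof, $\EE$ refers to $\nu_\gamma$ and $s_k=\ol y_k/\tilde w_k$. We have
\begin{align}\label{lap}
\tfrac12\EE\Delta H_\infty=\sum_k\big(\kappa_k+\tilde w_k^{-2}\,\EE B''(s_k)\big).
\end{align}

\emph{Cost of one barrier.} For $s\geq\frac12$, we have $B'\leq2(1-p)^{-2}$ and $(1-p)^{-1}=1+p+p^2+B\leq3+B$. Integration by parts and the substitution $b=B(s)$ give
\begin{align*}
\int_{1/2}^1B''\e^{-B}\diff s&=\int_{1/2}^1(B')^2\e^{-B}\diff s\\
&\leq\int_0^\infty2(3+b)^2\e^{-b}\diff b=34.
\end{align*}
The function $H_\infty-B(s_k)$ is even and convex on $O$. By Lemma \ref{lem:bl}(i), the density of $s_k$ is $\e^{-B(s)/\gamma}q(s)$, where $q$ is even and log-concave, and hence nonincreasing in $|s|$. Since $\gamma\leq1$, it follows that $\EE B''(s_k)\leq68\,q(\frac12)$.

On $[-\frac12,\frac12]$ the density is at least $q(\frac12)$. Hence $q(\frac12)\leq1$ and $\EE(|s_k|-\frac25)_+^2\geq q(\frac12)/1500$, where $(\cdot)_+$ is the positive part. Therefore
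\begin{align}\label{one}
\EE B''(s_k)\leq68\min\big\{1,\ 1500\,\EE(|s_k|-\tfrac25)_+^2\big\}.
\end{align}

\emph{Fluctuations of the heads.} Fix a class $a$. For $k\in\E_a$ with $e_k=(i,j)$, put $z_k=y_{h(i)}-y_{h(j)}$. We claim that
\begin{align}\label{key}
4^{-a}\sum_{k\in\E_a}\EE z_k^2\leq\frac{n_a}{64},
\end{align}
however many edges $\G_a$ has.

Define the positive definite operator $A$ on $X$ by $y^TAy=\sum_{k=1}^m\kappa_k\ol y_k^2$. The measure $\nu_\gamma$ is even, and its density is $\e^{-y^TAy/2}$ times a log-concave function. Lemma \ref{lem:bl}(ii) gives $\EE yy^T\leq A^{-1}$ on $X$. For any symmetric operator $Q$ with $0\leq Q\leq A$, we get
\begin{align}\label{rank}
\EE\,y^TQy\leq\Tr(A^{-1/2}QA^{-1/2})\leq\operatorname{rank}Q.
\end{align}
For each integer $d\geq1$, define $Q_d$ by
\begin{align*}
y^TQ_dy=64\cdot4^{-a}\sum_{k\in\E_a,\ \delta_k\geq d}z_k^2/\delta_k.
\end{align*}
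The Cauchy--Schwarz inequality along the walks of Step 3 gives
$\sum_{k\in\E_a}z_k^2/\delta_k\leq5\sum_{k\in\E_a}\ell_k\ol y_k^2$.
Hence $Q_d\leq A$. By \eqref{heads}, the form $y^TQ_dy$ depends only on the coordinates $y_c$ of heads with $d_c\geq d$. Its rank is at most the number of such heads, so
\begin{align*}
\sum_{d\geq1}\operatorname{rank}Q_d\leq\sum_{c\text{ head}}d_c\leq n_a.
\end{align*}
On the other hand, $\sum_{d\geq1}y^TQ_dy=64\cdot4^{-a}\sum_{k\in\E_a}z_k^2$. Summing \eqref{rank} over $d$ proves \eqref{key}.

\emph{Summation.} Class $a$ makes three contributions to \eqref{lap}. By \eqref{load}, the springs contribute at most $1600\cdot4^{-a}n_a$. By \eqref{one}, the barriers on tethers contribute at most
\begin{align*}
2n_a\cdot100\cdot4^{-a}\cdot68=13600\cdot4^{-a}n_a.
\end{align*}
For any other edge of the class, $\ol y_k-z_k$ is a signed sum of at most four tether coordinates, each smaller than $2^a/10$ in absolute value. Thus $(|s_k|-\frac25)_+\leq2^{-a}|z_k|$. By \eqref{one} and \eqref{key}, these barriers contribute at most
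\begin{align*}
4^{-a}\cdot68\cdot1500\cdot n_a/64\leq1600\cdot4^{-a}n_a.
\end{align*}
If vertex $i$ belongs to $\G_a$, then $4^{-a}<4\max_{k\in\I_i}w_k^{-2}$. Summing a geometric series for each $i$ gives $\sum_a4^{-a}n_a\leq\frac{16}3\w$. Altogether,
\begin{align*}
\EE\Delta H_\infty\leq2\cdot16800\cdot\tfrac{16}3\w=4\cdot44800\,\w.
\end{align*}
Lemma \ref{lem:avg} gives $\ol J\leq44800$, and Theorem \ref{thm:low} gives the comparison with $u^*$. For closing funnels, consensus follows from \eqref{funnel}.
\end{proof}

\begin{remark}
For additive noise one can take $\ul\sigma=\sigma$, and the factor is then absolute. It has not been optimized. The graph is used only once, to compute the parameters of each edge, and the agents exchange no messages during operation. The theorem concerns the energy summed over all agents. The time after which $J_T$ is close to or below its bound may depend on the graph, the funnels, the dynamics, and the initial state.
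\end{remark}

\begin{remark}
Step 2 is a greedy clustering of the kind used in distributed computing \cite{peleg}, and \eqref{rank} is an analogue of Foster's identity for effective resistances \cite{foster}. Their combination \eqref{key} is what replaces the number of edges by the number of agents.
\end{remark}

\subsection{Control Laws That Ignore the Topology}
We turn to part (c) of Problem \ref{prob}. Let all edges have the same funnel $\rho$, and consider
\begin{align}\label{same}
u_i=-\frac{\sigma^2}{2\rho(t)}\sum_{k\in\I_i}D_{ik}V'\Big(\frac{\ol x_k}{\rho(t)}\Big),
\end{align}
where one potential $V$ serves for all graphs. This is the plug-and-play use of edge-wise coupling \cite{lee}. Here $\beta_k=1$ and $\w=n$.

\begin{theorem}\label{thm:univ}
Let $\alpha:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\sum_{n\geq1}\frac1{n\alpha(n)}<\infty$.
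\item[(ii)] There are a potential $V$ and a constant $C$ such that \eqref{same} is admissible and $\ol J\leq C\alpha(n)$ for every connected graph and every system \eqref{sys} and common funnel satisfying Assumption \ref{as1}.
\item[(iii)] There are a potential $V$ and a constant $C$ such that \eqref{same} is admissible and $\ol J\leq C\alpha(n)$ for every complete graph, with $\rho=1$, $f=0$, and $G=\sigma I_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii).

\emph{(i) implies (ii).} For $\eta\in\R$, let
\begin{align*}
\Lambda(\eta)=\min\{\alpha(\e^{|\eta|/8}),\e^{|\eta|/2}\},\qquad K=2\int_\R\frac{\diff\eta}{\Lambda(\eta)}.
\end{align*}
By (i), $K$ is finite. The map $s(\eta)=\frac12+\frac1K\int_{-\infty}^\eta\Lambda^{-1}$ is an increasing bijection from $\R$ onto $(\frac12,1)$. Define an even function $V$ by $V=0$ on $[0,\frac12]$ and $V'(s(\eta))=\e^\eta$. Then $V''(s(\eta))=K\Lambda(\eta)\e^\eta$. The bound $\Lambda\leq\e^{|\eta|/2}$ shows that $V$ is $C^2$, that $V''/(V')^2\to0$ as $s\uparrow1$, and that $V(1^-)=\int_\R\e^\eta/(K\Lambda)\diff\eta=\infty$. So $V$ is a barrier and Lemma \ref{lem:safe} applies.

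Considering the cases $|\eta|\leq8\ln n$, $\eta<-8\ln n$, and $\eta>8\ln n$ separately, we find for all $s\in(-1,1)$ that
\begin{align}\label{Vpp}
V''(s)\leq2K\alpha(n)\,sV'(s)+Kn^{-4}\big(1+V'(s)^2\big).
\end{align}
We need two more estimates. First, the It\^o drift of the bounded process $\|y\|^2$ is at most $-S+n+o(1)$, so $\av{S}\leq n$. Second, take an edge with endpoints $i,j$ and $y_i>y_j$, and sum $\partial_lH$ over all $l$ with $y_l\geq y_i$. Edges inside this set cancel, and every edge leaving it contributes a nonnegative term. The sum is therefore at least $V'(y_i-y_j)$, which shows that
\begin{align}\label{cut}
\max_kV'(s_k)^2\leq n\|\nabla H\|^2.
\end{align}
Let $M=\av{\|\nabla H\|^2}<\infty$. From \eqref{energy}, \eqref{xi}, \eqref{Vpp}, \eqref{cut}, and $m\leq n^2/2$,
\begin{align*}
M\leq4\Big\langle\sum_kV''(s_k)\Big\rangle\leq8Kn\alpha(n)+\frac{2K}{n^2}+\frac{2K}nM.
\end{align*}
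For $n\geq4K$, this gives $\ol J=M/(4n)\leq5K\alpha(n)$. For $n<4K$, replace \eqref{Vpp} by $V''\leq\varepsilon(V')^2+c_\varepsilon$ with $\varepsilon=1/(4n^3)$. This gives $M\leq4n^2c_\varepsilon$, which is bounded in terms of $V$ alone.

\emph{(iii) implies (i).} For $n=2$, the edge variable is a scalar diffusion with scale density $\e^V$ and speed density proportional to $\e^{-V}$. If $V$ were bounded, it would leave $(-1,1)$ by Feller's test. Hence $V(1^-)=\infty$. We set $V=\infty$ outside $(-1,1)$.

For $n=N+1$, use the coordinates $\xi_i=y_i-y_n$, $i\in[1;N]$, and put $\xi_0=0$. The Gibbs measure $\nu_1$ has the density
\begin{align*}
\e^{-H_N(\xi)}/Z_N,\qquad H_N(\xi)=\sum_{0\leq i<j\leq N}V(\xi_i-\xi_j),
\end{align*}
and $\EE$ now refers to this density. By symmetry, all terms of $H_N$ have the same mean $b_N$. Put $F_N=\frac1N\ln Z_N$ and $\Phi_N=\EE(\partial H_N/\partial\xi_N)^2$. Lemma \ref{lem:erg}, truncation of $\|\nabla H\|^2$, and \eqref{JH} give
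\begin{align}\label{fisher}
\Phi_N\leq4\ol J\leq4C\alpha(N+1).
\end{align}
We show that a small $\Phi_N$ forces a large decrease of $\e^{2F_N}$.

Let $\mathsf h_N=NF_N+\EE H_N$ be the differential entropy of $\xi$. For $0<\theta<1$, convexity gives $\theta H_N(\xi)\geq H_N(\theta\xi)$, so $\EE\e^{(1-\theta)H_N}\leq\theta^{-N}$. Jensen's inequality and $\theta\uparrow1$ yield $\EE H_N\leq N$. Thus
\begin{align}\label{ent}
\mathsf h_N/N=F_N+\tfrac{N+1}2b_N\leq F_N+1.
\end{align}
Let $N\geq2$ and $\xi'=(\xi_1,\ldots,\xi_{N-1})$. By exchangeability, the terms in the chain rule for $\mathsf h_N$ are nonincreasing (Han's inequality, see \cite{cover}). So the conditional entropy of $\xi_N$ given $\xi'$ is at most $\mathsf h_N/N$, and the entropy of $\xi'$ is at least $\frac{N-1}N\mathsf h_N$. Nonnegativity of relative entropy then gives
\begin{align*}
\ln Z_{N-1}\geq\tfrac{N-1}N\mathsf h_N-\tfrac{N(N-1)}2b_N.
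\end{align*}
By the equality in \eqref{ent}, this reads
\begin{align}\label{dec}
F_{N-1}\geq F_N+b_N/2.
\end{align}

Given $\xi'$, the variable $\xi_N$ has density $\e^{-U}/z$ on an interval, where $U(s)=\sum_{j=0}^{N-1}V(s-\xi_j)$. The function $U$ is convex, has a minimum $U_0\geq0$, and diverges at both ends of the interval. Substituting $r=U(s)$ on either side of the minimum, as in the Modica--Mortola estimate \cite{modica}, we get
\begin{align*}
\EE\big[|U'|\sqrt U\,\big|\,\xi'\big]=\frac2z\int_{U_0}^\infty\sqrt r\,\e^{-r}\diff r\geq\sqrt\pi\,\frac{\e^{-U_0}}z.
\end{align*}
The entropy of this conditional density is at least $U_0+\ln z$. Taking expectations and using Jensen's inequality and \eqref{ent}, we obtain
\begin{align*}
\EE\big[|U'|\sqrt U\big]\geq\sqrt\pi\,\e^{-\mathsf h_N/N}\geq\sqrt\pi\,\e^{-F_N-1}.
\end{align*}
Since $\EE(U')^2=\Phi_N$ and $\EE U=Nb_N$, the Cauchy--Schwarz inequality gives $Nb_N\Phi_N\geq\pi\e^{-2F_N-2}$. With \eqref{dec},
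\begin{align*}
\e^{2F_{N-1}}-\e^{2F_N}\geq b_N\e^{2F_N}\geq\frac{\pi\e^{-2}}{N\Phi_N}.
\end{align*}
The left side telescopes, and $\e^{2F_1}=Z_1^2\leq4$. Hence
\begin{align*}
\sum_{N\geq2}\frac1{N\Phi_N}\leq\frac{4\e^2}\pi,
\end{align*}
and (i) follows from \eqref{fisher}.
\end{proof}

\begin{remark}
No law of the form \eqref{same} has $\ol J=O(\ln n)$ on all graphs. For every $\varepsilon>0$, some law of this form has $\ol J=O((\ln n)^{1+\varepsilon})$. Statement (ii) does not need Assumption \ref{as2}, so the noise may be heterogeneous, state-dependent, correlated, or degenerate. For degenerate noise it is only an upper bound, since Theorem \ref{thm:low} does not apply.
\end{remark}

\section{Worked Examples}
Consider first the complete graph with $\rho_k=1$, $f=0$, $G=I_n$, and $\sigma=1$. The first law of \cite{jagtap} was proposed for trees and common noise, but it can be applied here. Together with its nominal consensus term, it has the form \eqref{same} with
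\begin{align*}
V'(s)=2s+\frac{8s}{(1-s^2)^2}+2\ln\frac{1+s}{1-s}.
\end{align*}
This $V$ is a barrier with $V''\geq14$, so the law is admissible. Lemma \ref{lem:erg} and integration by parts give
\begin{align*}
\ul J\geq\frac1{4n}\int\Delta H\diff\nu_1\geq\frac{7m}n=3.5\,(n-1).
\end{align*}
The design \eqref{design} selects one head, and we take the $n-1$ edges at this head as tethers. Each tether has load $n/(n-1)$, and every other edge has load $1/(n-1)$. Thus $\sum_k\kappa_k<480n$. On $O$, the barriers on the other edges vanish. From \eqref{lap} and \eqref{one},
\begin{align*}
\ol J\leq(480+6800)/2=3640\quad\text{for every }n.
\end{align*}
This bound guarantees a saving over the first law for $n>1041$, and the ratio grows linearly in $n$.

Next, take any connected graph, $G=\sigma I_n$, unknown bounded drifts, and $\rho_k(t)=\rho_0\e^{-\epsilon t}$. Let $T$ be the time at which the funnel has width $\delta$. Then
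\begin{align*}
\int_0^TP\diff t=\frac{n\sigma^4}{2\epsilon}\big(\delta^{-2}-\rho_0^{-2}\big).
\end{align*}
As $\delta\to0$, every admissible controller spends energy of order at least $n\sigma^4/(\epsilon\delta^2)$ by time $T$. The law \eqref{law}, \eqref{design} attains this order and gives almost sure exponential consensus. Neither leading constant depends on the graph or the drifts.

\section{Conclusion}
We determined the order of the long-run energy needed for almost sure prescribed performance of scalar first-order agents with independent noise. Under Assumptions \ref{as1} and \ref{as2}, a memoryless edge-wise law attains this order on every connected graph, up to a factor that depends only on the ratio of the noise bounds. A single monotone coupling for all graphs cannot do so, and a summability condition characterizes what it can achieve. It remains open whether a graph-independent bound can be achieved for each agent separately, or under arbitrarily correlated noise.

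\end{document}
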